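# Extended Convex Lifting and Global Optimality: A Short Proof by Norm Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Pai and Tang proved that if a subdifferentially regular function admits an Extended Convex Lifting (ECL), then each of its non-degenerate Clarke stationary points is a global minimizer. We give a short and elementary proof of this theorem in full generality. A stationary point becomes a local minimizer once an arbitrarily small norm penalty is added. The lifting carries this local minimizer to a convex problem, where it is global, and the penalty can then be removed. The proof never differentiates the lifting and constructs no descent curve or direction. It needs only a map out of the convex set that is Lipschitz at one point, which also shortens the applications to LQG and output feedback $\mathcal H_\infty$ control.

## 1 Introduction

The costs in optimal and robust control are usually nonconvex functions of the policy, and they are often nonsmooth. Many of these problems nevertheless become convex after one adds Lyapunov variables and changes coordinates. Zheng, Pai and Tang [1] formalized this structure as an *Extended Convex Lifting* (ECL). Their main result [1, Theorem 3.2] says that, given an ECL, non-degenerate Clarke stationary points are globally optimal. In this paper, we derive that result from the fact that local minimizers of convex problems are global.

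### 1.1 Our Techniques: Norm Penalties

The proof in [1] shows that a suboptimal non-degenerate point has a descent direction. It introduces the lower semicontinuous envelope of the cost, pulls a segment of the convex set back to a $C^2$ curve, and estimates the cost along that curve. It then shows that the tangent vector is nonzero and uses a Taylor estimate to pass from the curve to its tangent line.

We instead transport a *local minimizer*, which requires no calculus. If $x^*$ is stationary, it locally minimizes
$$f(x)+\epsilon\|x-x^*\|$$
for every $\epsilon>0$. Its image $z^*$ in the convex set then locally minimizes
$$\gamma(z)+\epsilon L\|z-z^*\|,$$
where $\gamma$ is the linear objective and $L$ is a Lipschitz constant. The first problem does not allow the limit $\epsilon\downarrow0$, because the neighborhood may shrink with $\epsilon$. The second problem is convex, so the neighborhood can be discarded before taking the limit.

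### 1.2 Related Work

**Global optimality in policy optimization.** Guo and Hu [4] treated state feedback $\mathcal H_\infty$ control, and Tang and Zheng [3] treated non-degenerate output feedback policies. The general framework is due to [1, 2], and was applied to mixed $\mathcal H_2/\mathcal H_\infty$ control in [6]. Soleymani and Jaillet [5, Theorem 10] give a compact quantitative argument for $\mathcal H_\infty$ control, which also pulls back a segment and linearizes the resulting curve. From [1] we keep the idea of freezing the auxiliary coordinate of the lifting.

**Hidden convexity and slopes.** Without lifting variables, there are short chain-rule proofs for differentiable functions [7, Fact 1.1] and for weakly convex functions [8, Proposition 1]. Umenberger et al. [7] also handle liftings, at points where the cost is differentiable. These results do not cover the theorem of [1]. Close in spirit to our argument are the convergence analyses in [8, 9], which combine a Lipschitz inverse change of variables with quadratic proximal terms.

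Both of our ingredients are classical. Clarke subgradients of a regular function are Fréchet subgradients [11, Chapters 8 and 9], and the local slope of a convex function equals its global slope [12, Sections 1.4 and 2.4]. We prove the forms we need. Our contribution is the observation that one inequality between penalized problems joins these two facts into a proof of the ECL theorem.

### 1.3 Paper Outline

Section 2 gives two examples. Section 3 states and proves the theorem, and can be read on its own. Section 4 treats output feedback control, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\operatorname{cl}$ denotes closure, and $\pi$ with a subscript denotes a coordinate projection. For $f:\mathcal D\to\mathbb R$, the sets $\operatorname{epi}_>(f)$ and $\operatorname{epi}_\ge(f)$ consist of the pairs $(x,\gamma)\in\mathcal D\times\mathbb R$ with $\gamma>f(x)$ and $\gamma\ge f(x)$, respectively. A block marked $*$ is determined by symmetry.

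## 2 Motivating Examples

The argument in Section 1.1 needs a penalized local minimum and a Lipschitz bound. Neither suffices alone. Both examples below use the half-plane $\{z=(\gamma,y):\gamma\ge y\}$.

**Example 2.1 (No Lipschitz bound).** The stationary point $0$ of $f(x)=x^3$ minimizes $x^3+\epsilon|x|$ over $|x|\le\sqrt\epsilon$, but it is not a minimizer of $f$. The map $(\gamma,y)\mapsto(y^{1/3},\gamma)$ is a homeomorphism from the half-plane onto $\operatorname{epi}_\ge(f)$. However, it turns the penalty into $\epsilon|y|^{1/3}$, which no multiple of $\|z\|$ bounds near $0$. $\square$

**Example 2.2 (No regularity).** The epigraph of $f(x)=-|x|$ is the union of the images of the half-plane under the linear maps $(\gamma,y)\mapsto(\pm y,\gamma)$. The maximizer $0$ is Clarke stationary. However, $f$ is not regular there, and $0$ does not locally minimize $f(x)+\epsilon|x|$ when $\epsilon<1$. $\square$

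## 3 Global Optimality under Extended Convex Lifting

### 3.1 The ECL Framework

Let $\mathcal D\subseteq\mathbb R^d$ be nonempty and open, and let $f:\mathcal D\to\mathbb R$ be locally Lipschitz. Its Clarke directional derivative and subdifferential [10] are
$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t},\qquad \partial f(x)=\{g:\langle g,v\rangle\le f^\circ(x;v)\ \text{for all }v\}.$$
Such a function is *subdifferentially regular* if the one-sided directional derivative $f'(x;v)$ exists and equals $f^\circ(x;v)$ for all $x$ and $v$. In that case, $0\in\partial f(x)$ means that $f'(x;v)\ge0$ for all $v$.

**Definition 3.1 (ECL and non-degenerate points [1]).** An ECL of $f$ is a tuple $(\mathcal L_{\rm lft},\mathcal F_{\rm cvx},\mathcal G_{\rm aux},\Phi)$ with the following properties.

1. The set $\mathcal L_{\rm lft}\subseteq\mathbb R^d\times\mathbb R\times\mathbb R^{d_\xi}$ satisfies
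$$\operatorname{epi}_>(f)\subseteq\pi_{x,\gamma}(\mathcal L_{\rm lft})\subseteq\operatorname{cl}\operatorname{epi}_\ge(f).\tag{1}$$
2. The map $\Phi:\mathcal L_{\rm lft}\to\mathcal F_{\rm cvx}\times\mathcal G_{\rm aux}$ is a $C^2$ diffeomorphism, where $\mathcal F_{\rm cvx}\subseteq\mathbb R\times\mathbb R^{d_1}$ is convex and $\mathcal G_{\rm aux}\subseteq\mathbb R^{d_2}$ is arbitrary. Smoothness refers to extensions to open sets, so $\Phi^{-1}$ is locally Lipschitz.
3. The first coordinate of $\Phi(x,\gamma,\xi)$ is $\gamma$.

A point $x\in\mathcal D$ is *non-degenerate* if $(x,f(x))\in\pi_{x,\gamma}(\mathcal L_{\rm lft})$.

Write $\gamma(z)$ for the first coordinate of $z\in\mathcal F_{\rm cvx}$. By properties 2 and 3, the coordinate $\gamma$ takes the same values on $\mathcal F_{\rm cvx}$ as on $\mathcal L_{\rm lft}$. By (1), these values include every number above $\inf f$ and none below it. This proves the value identity of [1, Theorem 3.1]:
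$$\inf_{z\in\mathcal F_{\rm cvx}}\gamma(z)=\inf_{x\in\mathcal D}f(x).\tag{2}$$

### 3.2 Non-degenerate Stationary Points Are Globally Optimal

**Theorem 3.1 ([1, Theorem 3.2]).** *Suppose that $f$ is subdifferentially regular on an open set $\mathcal D\subseteq\mathbb R^d$ and is equipped with an ECL. Then every non-degenerate point $x^*$ with $0\in\partial f(x^*)$ minimizes $f$ over $\mathcal D$.*

### 3.3 Proof of Theorem 3.1

**Step 1: Penalizing the original function.** We claim that, for each $\epsilon>0$,
$$f(x^*)\le f(x)+\epsilon\|x-x^*\|\qquad\text{for all $x$ near $x^*$}.\tag{3}$$
Otherwise there are $t_k\downarrow0$ and unit vectors $v_k$ with $f(x^*+t_kv_k)<f(x^*)-\epsilon t_k$, and we may assume $v_k\to v$. Since $f$ is locally Lipschitz, replacing $v_k$ by $v$ changes the left side by $o(t_k)$. Hence $f'(x^*;v)\le-\epsilon$, which contradicts stationarity.

**Step 2: Moving the penalty to the convex set.** By non-degeneracy, $\mathcal L_{\rm lft}$ contains a point $(x^*,f(x^*),\xi^*)$. Let $(z^*,\zeta^*)\in\mathcal F_{\rm cvx}\times\mathcal G_{\rm aux}$ be its image under $\Phi$, and put
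$$\psi(z)=\pi_x\big(\Phi^{-1}(z,\zeta^*)\big),\qquad z\in\mathcal F_{\rm cvx}.$$
Then $\gamma(z^*)=f(x^*)$ and $\psi(z^*)=x^*$. For some $L>0$ and all $z\in\mathcal F_{\rm cvx}$ near $z^*$, we have
$$\|\psi(z)-x^*\|\le L\|z-z^*\|,\qquad\psi(z)\in\mathcal D,\qquad f(\psi(z))\le\gamma(z).\tag{4}$$
The first relation holds because $\Phi^{-1}$ is locally Lipschitz, and the second because $\mathcal D$ is open. The third holds because $(\psi(z),\gamma(z))\in\operatorname{cl}\operatorname{epi}_\ge(f)$ by (1), and $f$ is continuous at $\psi(z)$.

Fix $\epsilon>0$. By (3) and (4), every $z\in\mathcal F_{\rm cvx}$ near $z^*$ satisfies
$$\gamma(z^*)=f(x^*)\le f(\psi(z))+\epsilon\|\psi(z)-x^*\|\le\gamma(z)+\epsilon L\|z-z^*\|.$$
Thus $z^*$ is a local minimizer of the convex function $h(z)=\gamma(z)+\epsilon L\|z-z^*\|$ on the convex set $\mathcal F_{\rm cvx}$. It is therefore a global minimizer, since for any $z\in\mathcal F_{\rm cvx}$ and small $t>0$ we have $h(z^*)\le h((1-t)z^*+tz)\le(1-t)h(z^*)+th(z)$. In other words,
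$$f(x^*)\le\gamma(z)+\epsilon L\|z-z^*\|\qquad\text{for all }z\in\mathcal F_{\rm cvx}.\tag{5}$$
Let $\epsilon\downarrow0$ with $z$ fixed, and then take the infimum over $z$. By (2), we obtain $f(x^*)\le\inf_{\mathcal D}f$. $\blacksquare$

### 3.4 Weaker Conditions for Global Optimality

Once (2) and (4) are known, the proof makes no further use of $\Phi$, $\mathcal L_{\rm lft}$ or $\mathcal G_{\rm aux}$. It therefore establishes the following statement as well.

**Corollary 3.1.** *Let $f$ be subdifferentially regular on an open set $\mathcal D$, and let $0\in\partial f(x^*)$. Suppose that a convex set $\mathcal F_{\rm cvx}\subseteq\mathbb R\times\mathbb R^{d_1}$ satisfies:*

1. *$\inf_{\mathcal F_{\rm cvx}}\gamma\le\inf_{\mathcal D}f$;*
2. *there are $z^*\in\mathcal F_{\rm cvx}$ with $\gamma(z^*)=f(x^*)$, a map $\psi$, and $L>0$ such that (4) holds for all $z\in\mathcal F_{\rm cvx}$ near $z^*$.*

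*Then $x^*$ minimizes $f$ over $\mathcal D$.*

**Remark 3.1 (Approximate stationarity).** Suppose that $x^*$ is non-degenerate but not necessarily stationary, and let $s=\operatorname{dist}(0,\partial f(x^*))$. Then $f'(x^*;v)\ge-s$ for unit vectors $v$, so Step 1 applies to every $\epsilon>s$. Letting $\epsilon\downarrow s$ in (5) gives
$$f(x^*)-\gamma(z)\le L\,\|z-z^*\|\operatorname{dist}(0,\partial f(x^*)),\qquad z\in\mathcal F_{\rm cvx}.$$
Bounds of this type appear in [7] at points of differentiability, and in [5] for $\mathcal H_\infty$ control. $\square$

**Remark 3.2 (Descent curves).** The proof in [1] goes through a lemma that also produces a smooth descent curve, including on closed domains. Theorem 3.1 does not require this additional information, and our proof does not produce it. $\square$

## 4 Applications in Optimal and Robust Control

For output feedback problems, [1, Appendix D] verifies a diffeomorphism of the whole lifted set. It also proves the closure inclusion in (1), which involves policies that are not stabilizing. Corollary 3.1 requires neither verification. We illustrate this for LQG and $\mathcal H_\infty$ control together.

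### 4.1 Costs and Linear Matrix Inequalities

Consider the plant $\dot x=Ax+B_1w+B_2u$ with $n$ states, measurement $C_2x+D_{21}w$ and performance output $C_1x+D_{12}u$. A policy $\mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\B_{\mathsf K}&A_{\mathsf K}\end{bmatrix}$ with $n$ states gives the closed-loop matrices
$$A_{\rm cl}=\begin{bmatrix}A+B_2D_{\mathsf K}C_2&B_2C_{\mathsf K}\\B_{\mathsf K}C_2&A_{\mathsf K}\end{bmatrix},\qquad B_{\rm cl}=\begin{bmatrix}B_1+B_2D_{\mathsf K}D_{21}\\B_{\mathsf K}D_{21}\end{bmatrix},$$
$$C_{\rm cl}=\begin{bmatrix}C_1+D_{12}D_{\mathsf K}C_2&D_{12}C_{\mathsf K}\end{bmatrix},\qquad D_{\rm cl}=D_{12}D_{\mathsf K}D_{21}.$$
The cost $J(\mathsf K)$ is the $\mathcal H_\infty$ norm of the closed-loop transfer matrix. For LQG it is the $\mathcal H_2$ norm, and we work in the subspace $D_{\mathsf K}=0$. The domain is the open set of *stabilizing* policies, for which $A_{\rm cl}$ is Hurwitz.

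The Neumann series for the resolvent shows that the transfer matrix is a $C^1$ function of $\mathsf K$ in the relevant norm. A norm composed with a $C^1$ map is subdifferentially regular [10, Proposition 2.3.6 and Theorem 2.3.10]. Hence $J$ is regular; see also [3, Proposition 1].

Let $P\succ0$ have size $2n$. For $\mathcal H_\infty$ control, consider the inequality
$$\begin{bmatrix}PA_{\rm cl}+(PA_{\rm cl})^{\mathsf T}&PB_{\rm cl}&C_{\rm cl}^{\mathsf T}\\ *&-\gamma I&D_{\rm cl}^{\mathsf T}\\ *&*&-\gamma I\end{bmatrix}\preceq0.\tag{6a}$$
For LQG, consider instead, with an additional symmetric variable $\Gamma$,
$$\begin{bmatrix}PA_{\rm cl}+(PA_{\rm cl})^{\mathsf T}&PB_{\rm cl}\\ *&-\gamma I\end{bmatrix}\preceq0,\qquad\begin{bmatrix}P&C_{\rm cl}^{\mathsf T}\\ *&\Gamma\end{bmatrix}\succeq0,\qquad\operatorname{tr}\Gamma\le\gamma.\tag{6b}$$
We use the classical bounded real lemma and its $\mathcal H_2$ analogue in the following form.

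**Fact 4.1 ([13–15]).** *Let $\mathsf K$ be stabilizing. If (6) has a solution with $P\succ0$, then $J(\mathsf K)\le\gamma$. If $J(\mathsf K)<\gamma$, then (6) has a solution with $P\succ0$ and all inequalities strict.*

Following [1, 2], a stabilizing policy is *non-degenerate* if (6) holds at $\gamma=J(\mathsf K)$ with some $P\succ0$ whose upper right $n\times n$ block $P_{12}$ is invertible.

### 4.2 Output Feedback Policy Optimization

**Corollary 4.1 ([2, Theorems 4.2 and 5.2]).** *In both problems, every non-degenerate Clarke stationary policy $\mathsf K^*$ is globally optimal.*

*Proof.* We check the two conditions of Corollary 3.1.

**Step 1: Convex set.** We use the change of variables of Scherer, Gahinet and Chilali [13]. Take $n\times n$ matrices $X,Y,\Xi,\Pi$, with $X,Y$ symmetric and $YX+\Xi\Pi=I$. Set
$$T=\begin{bmatrix}X&I\\\Pi&0\end{bmatrix},\qquad S=\begin{bmatrix}I&Y\\0&\Xi^{\mathsf T}\end{bmatrix},$$
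$$\Lambda=\begin{bmatrix}G&F\\H&M\end{bmatrix}=\begin{bmatrix}I&0\\YB_2&\Xi\end{bmatrix}\mathsf K\begin{bmatrix}I&C_2X\\0&\Pi\end{bmatrix}+\begin{bmatrix}0&0\\0&YAX\end{bmatrix}.\tag{7}$$
Block multiplication gives
$$S^{\mathsf T}T=\begin{bmatrix}X&I\\I&Y\end{bmatrix},\quad S^{\mathsf T}A_{\rm cl}T=\begin{bmatrix}AX+B_2F&A+B_2GC_2\\M&YA+HC_2\end{bmatrix},\quad S^{\mathsf T}B_{\rm cl}=\begin{bmatrix}B_1+B_2GD_{21}\\YB_1+HD_{21}\end{bmatrix},$$
$$C_{\rm cl}T=\begin{bmatrix}C_1X+D_{12}F&C_1+D_{12}GC_2\end{bmatrix},\qquad D_{\rm cl}=D_{12}GD_{21}.$$
Substitute these five right sides for $P,\ PA_{\rm cl},\ PB_{\rm cl},\ C_{\rm cl},\ D_{\rm cl}$ in $P\succ0$ and (6). The resulting inequalities are affine in $z=(\gamma,X,Y,\Lambda)$, where for LQG we append $\Gamma$ and set $G=0$. They define a convex set $\mathcal F_{\rm cvx}$. If $P$ is symmetric, $T$ is invertible and $PT=S$, then congruence by $\operatorname{diag}(T,I)$ shows that
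$$z\in\mathcal F_{\rm cvx}\iff P\succ0\text{ and (6) holds}.\tag{8}$$

**Step 2: From policies to the convex set.** Given a solution of (6) with $P\succ0$ and $P_{12}$ invertible, take
$$X=(P^{-1})_{11},\qquad\Pi=(P^{-1})_{21},\qquad Y=P_{11},\qquad\Xi=P_{12}.$$
Then $YX+\Xi\Pi=I$ and $PT=S$, and $T$ is invertible because $S$ is. By (8), we obtain a point of $\mathcal F_{\rm cvx}$ with the same $\gamma$.

This applies to every stabilizing $\mathsf K$ and every $\gamma>J(\mathsf K)$, since the strict solution in Fact 4.1 can be perturbed to make $P_{12}$ invertible. Condition 1 follows. It also applies to $\mathsf K^*$ with $\gamma=J(\mathsf K^*)$ and the matrix $P^*$ given by non-degeneracy. Call the resulting point $z^*$.

**Step 3: From the convex set to policies.** Fix $\Xi=P^*_{12}$. For $z\in\mathcal F_{\rm cvx}$, put $\Pi=\Xi^{-1}(I-YX)$. Since $Y\succ X^{-1}\succ0$, the matrix $\Pi$ is invertible, and so is $T$. Solving (7) for $\mathsf K$ defines a rational map $\psi(z)$ with no pole at $z^*$ and with $\psi(z^*)=\mathsf K^*$. It is thus Lipschitz near $z^*$, and it respects the LQG constraint because $D_{\mathsf K}=G$.

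The matrix $P=ST^{-1}$ is symmetric, since $T^{\mathsf T}PT=T^{\mathsf T}S$ is. By (8), we have $P\succ0$, and (6) holds for $\psi(z)$ at level $\gamma(z)$. Stability is an open condition, so $\psi(z)$ is stabilizing for $z$ near $z^*$, as also observed in [5]. Fact 4.1 then gives $J(\psi(z))\le\gamma(z)$. This verifies condition 2. $\blacksquare$

## 5 Conclusion

We have proved the global optimality theorem for ECL by comparing two penalized problems. Regularity makes a stationary point a local minimizer of the first, a Lipschitz bound transfers this property to the second, and convexity makes it global. The same argument applies whenever points of the convex set near one lifted point can be converted back to policies with the bounds in (4).

## References

[1] Y. Zheng, C.-F. Pai, and Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting. arXiv:2406.04001, 2024.

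[2] Y. Zheng, C.-F. Pai, and Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality. arXiv:2312.15332, 2023.

[3] Y. Tang and Y. Zheng. On the global optimality of direct policy search for nonsmooth $\mathcal H_\infty$ output-feedback control. arXiv:2304.00753, 2023.

[4] X. Guo and B. Hu. Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: A revisit of nonsmooth synthesis with Goldstein subdifferential. arXiv:2210.11577, 2022.

[5] A. Soleymani and P. Jaillet. Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search. arXiv:2609.06197, 2026.

[6] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng. Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality. arXiv:2603.04843, 2026.

[7] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake. Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659, 2022.

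[8] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

[9] X. Wang and Y. Tang. Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $\mathcal H_\infty$ policy optimization. arXiv:2608.23178, 2026.

[10] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[11] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[12] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[13] C. Scherer, P. Gahinet, and M. Chilali. Multiobjective output-feedback control via LMI optimization. *IEEE Transactions on Automatic Control*, 42(7):896–911, 1997.

[14] C. Scherer and S. Weiland. *Linear Matrix Inequalities in Control*. Lecture notes, Dutch Institute of Systems and Control, 2000.

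[15] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
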